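# Safe-AC: Adaptive Consensus for Nonsmooth Constrained Optimization with Compression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For non-smooth convex federated problems with a safety constraint, the Safe-EF method of Islamov, As and Fatkhullin has error $O(RM/\sqrt{\delta\delta_{\rm s}T})$ after $T$ rounds, where $\delta$ and $\delta_{\rm s}$ are the uplink and downlink compression levels. Its safety guarantee covers only the averaged output. We improve both the rate and the guarantee under the same assumptions. With $\delta_*=\min\{\delta,\delta_{\rm s}\}$, our method Safe-AC has error $O(RM/\sqrt T)+\widetilde O(R\zeta/(\delta_*T))$ after a burn-in of $\widetilde O(1/\delta_*)$ rounds, where $\zeta\le M$ measures how much the workers differ. Given a target accuracy, the method needs to know neither $\zeta$ nor the compression levels. From a feasible start, the constraint value incurred by the fleet stays below the target in every round, with probability one. The rate is optimal among zero-respecting methods, up to logarithms in the second term. For linear models with i.i.d. data on $n$ workers, $\widetilde O(\sqrt n/\delta_*)$ compressed messages per worker reach statistical precision up to a logarithm, and this count is also nearly optimal.

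## 1 Introduction

We consider $n$ workers who communicate through a server to solve
$$
\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x)\qquad\text{subject to}\qquad g(x):=\frac1n\sum_{i=1}^n g_i(x)\le0. \tag{1}
$$
Worker $i$ holds the convex $M$-Lipschitz functions $f_i$ and $g_i$, and a solution $x^*$ lies within distance $R$ of the start $x^0$. In a fleet of robots, for instance, $g_i(x)$ is the excess safety cost that robot $i$ incurs when it runs the policy $x$.

**Contractive compression.** Vectors pass through compressors such as Top-$K$, with contraction level $\delta$ on the uplink and $\delta_{\rm s}$ on the downlink. Islamov, As and Fatkhullin [1] combine error feedback with Polyak's switching rule [2]. Their main theorem bounds the expected suboptimality and constraint violation of the resulting method, Safe-EF, by
$$
O\big(RM/\sqrt{\delta\delta_{\rm s}T}\big). \tag{2}
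$$
Yang, Li and Zhang [3] later obtained $O(RM/\sqrt{\delta T})$ for $\delta_{\rm s}=\delta$, with a known feasible set in place of $g$.

**Similar workers should need few messages.** Both methods query subgradients only at a model shared by all workers. Compression therefore slows them down even when the workers hold the same function.

**Example 1.** There are identical functions $f_1=\dots=f_n$, with $g\equiv0$, and $\delta$-contractive compressors for which Safe-EF has expected error at least $RM/(2\sqrt{2\delta T+2})$ for every stepsize. A single worker reaches error $O(RM/\sqrt T)$ on the same problem without communicating.

Arjevani and Shamir [4] observed that $\Omega(R\zeta/\varepsilon)$ uncompressed exchanges are needed when the workers' subgradients differ by at most $\zeta$. They left upper bounds for this setting open.

> **Question 1:** Can the cost of compression be made proportional to the heterogeneity of the workers, without knowing that heterogeneity?

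**Safety during training.** A robot incurs the cost $g_i$ at every policy it tries. Bound (2) does not control these costs, and they need not vanish as $T$ grows.

**Example 2.** Let $n=d=R=M=1$, $f(x)=-x$, $g(x)=|x|$ and $x^0=0$. For every $T$ there is a $\frac12$-contractive compressor for which Safe-EF, with the parameters of [1], satisfies $\max_{t\le T}g(x^t)\ge\frac12-32\sqrt{2/T}$ with probability at least $1-1/e$.

The remedy suggested by Example 1 is to let each worker explore on its own between exchanges. This makes safety harder, because no worker knows $g$.

> **Question 2:** Can the constraint be respected in every round, at the optimal rate, without Slater's condition or a bound on the multiplier?

## 2 Contributions

Throughout, $\delta_*:=\min\{\delta,\delta_{\rm s}\}$.

- **A faster, adaptive rate.** Safe-AC solves (1) to accuracy $\varepsilon$ with $O(R^2M^2/\varepsilon^2)$ oracle calls and $\widetilde O((1+R\zeta/\varepsilon)/\delta_*)$ compressed messages per worker (Theorem 2). Its only inputs are $R$, $M$ and $\varepsilon$. Its round complexity is never worse than that of (2).
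- **Safety in every round.** From a feasible start, the incurred constraint value never exceeds $\varepsilon$. Safety and final accuracy hold with probability one, even for randomized compressors.
- **Optimality.** Both terms of the rate are necessary for zero-respecting methods (Theorem 1). Our upper bound also shows that the $\Omega(RM/\sqrt{\delta T})$ lower bound stated in [1] does not hold for that class.
- **Sampled data.** For linear models with $N$ i.i.d. samples per worker, one may take $\zeta=2M/\sqrt N$ in any dimension, down to nearly statistical precision. The resulting message count is optimal up to logarithms (Theorem 3).

## 3 Assumptions and Communication Protocol

We use the assumptions of [1].

**Assumption 1.** All $f_i$ and $g_i$ are convex, and (1) has a solution $x^*$ with $\|x^*-x^0\|\le R$.

**Assumption 2.** All subgradients of $f_i$ and $g_i$ have norm at most $M$.

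**Compression operators.** A possibly random map $\mathcal C$ is *$\delta$-contractive* if $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\delta)\|v\|^2$ for all $v$. Worker $i$ uses a $\delta$-contractive $\mathcal C_i$, and the server uses a $\delta_{\rm s}$-contractive $\mathcal C_0$. Their randomness is fresh in each round and may be correlated across workers.

**Algorithm class.** In one round:

- each worker may obtain values and subgradients of $f_i$ and $g_i$ at one point of its choice;
- each worker may send one compressed vector and one scalar to the server;
- the server may broadcast one compressed vector and one scalar.

The scalar channel is the one that Safe-EF uses for constraint values. A *vector round* is a round in which some compressed vector is sent.

Take $x^0=0$. An algorithm is *zero-respecting* if each node uses only coordinates that were non-zero in a subgradient or compressed message it has seen. Scalars may serve as coefficients, and the output may combine vectors from all nodes.

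**Heterogeneity and safety.** Bold letters denote tuples $\mathbf y=(y_1,\dots,y_n)$, where worker $i$ holds $y_i$. We write
$$
\langle\mathbf y,\mathbf z\rangle=\frac1n\sum_i\langle y_i,z_i\rangle,\qquad \bar y=\frac1n\sum_iy_i,\qquad F(\mathbf y)=\frac1n\sum_if_i(y_i),\qquad G(\mathbf y)=\frac1n\sum_ig_i(y_i),
$$
and identify $x\in\mathbb R^d$ with $(x,\dots,x)$. In this inner product, $F$ is convex and $M$-Lipschitz with subgradient $F'(\mathbf y)=(f_i'(y_i))_i$, and likewise for $G$. The pair $(\phi,\Phi)$ stands for either $(f,F)$ or $(g,G)$. Let $\mathbb B$ be the ball of radius $R$ around $x^0$.

**Definition 1.** The problem is *$(\zeta,\Delta)$-related* if, for both pairs $(\phi,\Phi)$ and all $\mathbf y\in\mathbb B^n$,
$$
\phi(\bar y)\le\Phi(\mathbf y)+\zeta\|\mathbf y-\bar y\|+\Delta. \tag{3}
$$

Every problem is $(M,0)$-related, so this adds no assumption. Smaller parameters arise in several ways.

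- If $\phi_i-\phi$ is $\zeta_i$-Lipschitz on $\mathbb B$, then (3) holds with $\zeta^2=\frac1n\sum_i\zeta_i^2$ and $\Delta=0$. This follows from Jensen's inequality, Cauchy–Schwarz and
$$\Phi(\mathbf y)=\frac1n\sum_i\phi(y_i)+\frac1n\sum_i\big[(\phi_i-\phi)(y_i)-(\phi_i-\phi)(\bar y)\big].$$
- If $|\phi_i-\phi|\le\Delta$ on $\mathbb B$, then (3) holds with $\zeta=0$.
- Sampled data use both parameters (Section 5).

**Definition 2.** A run is *$\varepsilon$-safe* if the workers always call their oracles simultaneously and every queried tuple $\mathbf q$ satisfies $G(\mathbf q)\le\varepsilon$.

The quantity $G(\mathbf q)$ is the average cost that the fleet incurs in that round. For a method with a shared model, the condition reads $g(x^t)\le\varepsilon$ for all $t$.

## 4 Main Results

### 4.1 Lower Bound

**Theorem 1.** Let $n\ge2$, $0\le\zeta\le M$ and $\delta,\delta_{\rm s}\in(0,1]$, and fix $T$ and $S$. There are compressors and a $(\zeta,0)$-related problem with $g\equiv0$ such that the following holds. Every zero-respecting algorithm that calls the oracles in at most $T$ rounds, and uses at most $S$ vector rounds in expectation, returns $\hat x$ with
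$$
\mathbb E[f(\hat x)-f(x^*)]\ge\max\left\{\frac{RM}{\sqrt{T+1}},\ \frac{R\zeta}{12\delta_*S+18}\right\}.
$$
If instead $g_i=f_i-f(x^*)$, the same bound also holds for $\mathbb E[g(\hat x)]$.

The proof, in Appendix D, runs the constructions of [5] and [4] over an erasure channel. Since $S\le T$ for a $T$-round method, the rate to aim for is $RM/\sqrt T+R\zeta/(\delta_*T)$.

### 4.2 Safe-AC Method

We translate and rescale so that $x^0=0$ and $R=M=1$. For a power of two $k\ge16$, set
$$
L=\log_2k,\qquad \gamma=\frac1{5k},\qquad c=\frac8k,\qquad \tau=\frac1{kL},\qquad \eta=k^{-3}.
$$

The method has three parts.

- Local iterates $\mathbf y$ follow a switching rule, with a penalty for disagreement.
- A guard $\mathbf p$, known to be nearly feasible, follows $\mathbf y$ in short moves. The switching rule queries only next to the guard.
- A level $\kappa$ sets the strength of the penalty and the frequency of vector exchanges. It doubles when a test finds the penalty too weak.

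The method also keeps local averages $\mathbf z$ of total weight $b$, a shared model $x$ and a shared anchor $a$. For a penalty coefficient $\lambda$, define the *penalized values*
$$
V_\phi:=\Phi(\mathbf z)+\frac\lambda2\|\mathbf z-x\|^2 .
$$
Every scalar that the method needs is computed from a constant number of averages of local numbers. It uses two subroutines.

**Mean$(\mathbf v)$.** Start with $\mathbf r=\mathbf v$. While $\|\mathbf r\|>\eta/2$, each worker sends $\mathcal C_i(r_i)$ and subtracts the message from $r_i$. The server adds up the averaged messages. It broadcasts this sum in the same way through $\mathcal C_0$, until its residual is at most $\eta/2$. All nodes project the result onto $\mathbb B$.

**Test.** Query at $\mathbf z$ to compute $V_f$ and $V_g$. Walk from $\mathbf z$ to $x$ along the segment in steps of length $1/k$ (the last may be shorter), querying at each point. Fail as soon as $G>V_g+\tau$. On reaching $x$, pass if and only if $f(x)\le V_f+\tau$ and $g(x)\le V_g+\tau$.

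---

**Algorithm 1.** Input: $k$ and $x^{\rm in}\in\mathbb B$ with $g(x^{\rm in})\le c$.

Initialize $\mathbf y=a=0$, $\ \mathbf p=\mathbf z=x=x^{\rm in}$, $\ b=k$, $\ \kappa=1$, $\ t=0$. While $t<k^2$, run the following *phase*. Then return $x$.

1. Save the state. Set $\rho=\kappa/k$, $\ \lambda=\kappa^2/k$, $\ H=k^2/\kappa$, $\ I=B=\emptyset$, and
$$\pi(\mathbf v)=\lambda\langle\mathbf z-x,\mathbf v-a\rangle+\tfrac\rho2\|\mathbf v-a\|^2 .$$
2. Query at the point $\mathbf q$ of the segment $[\mathbf p,\mathbf y]$ at distance $\min\{1/k,\|\mathbf y-\mathbf p\|\}$ from $\mathbf p$.
3. If $G(\mathbf q)\le c$, set $\mathbf p\leftarrow\mathbf q$. If in addition $\mathbf q\ne\mathbf y$, return to line 2 (an *approach*).
4. Record $\mathbf y^t=\mathbf y$ and use the first case that applies.
   - *Cut step*, if $G(\mathbf q)>c$: set $\mathbf h^t=G'(\mathbf q)$.
   - *Constraint step*, if $G(\mathbf y)+\pi(\mathbf y)>c$: set $\mathbf h^t=G'(\mathbf y)+\nabla\pi(\mathbf y)$ and add $t$ to $I$.
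   - *Objective step*: set $\mathbf h^t=F'(\mathbf y)+\nabla\pi(\mathbf y)$ and add $t$ to $I$ and $B$.
5. Set $y_i\leftarrow\Pi_{\mathbb B}(y_i-\gamma h_i^t)$ for all $i$, and $t\leftarrow t+1$. Return to line 2 unless the phase has made $H$ steps, or $|B|=\lfloor b/\kappa\rfloor$, or $t=k^2$.
6. Set $\mathbf z\leftarrow(b\mathbf z+\sum_{s\in B}\mathbf y^s)/(b+|B|)$, and then $b\leftarrow b+|B|$.
7. Set $x\leftarrow\text{Mean}(\mathbf z)$ and $a\leftarrow\text{Mean}\big(a+\frac1H\sum_{s\in I}(\mathbf y^s-a)\big)$.
8. If $\|\mathbf z-x\|>2/\lambda$, set $\mathbf z\leftarrow x$.
9. If $\kappa=k$, *accept* the phase. Otherwise run Test and accept if it passes. If it fails, *reject*: restore the saved state, set $\mathbf z\leftarrow x$, and double $\kappa$.

---

If $g(x^0)\le0$, **Safe-AC** is Algorithm 1 with $x^{\rm in}=x^0$. Otherwise it first obtains $x^{\rm in}$ by running Algorithm 1 from $x^0$ with parameter $2k$, objective $g$ and zero constraint functions.

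### 4.3 Convergence Upper Bound

**Theorem 2.** Let Assumptions 1 and 2 hold and let $0<\varepsilon\le RM$. Run Safe-AC with the least power of two $k\ge11RM/\varepsilon$, and let $S$ be its number of vector rounds. With probability one, the method halts and:

1. Its output satisfies $f(\hat x)-f(x^*)\le\varepsilon$ and $g(\hat x)\le\varepsilon$.
2. If $g(x^0)\le0$, the run is $\varepsilon$-safe and every accepted model satisfies $g(x)\le\varepsilon$.
3. It uses $O(R^2M^2/\varepsilon^2)$ oracle calls per worker and $O(R^2M^2/\varepsilon^2+S)$ rounds.

Moreover, for every $\zeta$ such that the problem is $(\zeta,\varepsilon/(220L))$-related,
$$
S=O\left(\frac{L^2}{\delta_*}\Big(1+\frac R\varepsilon\min\{M,\zeta\sqrt L\}\Big)\right), \tag{4}
$$
both in expectation and with probability at least $1-\varepsilon/(RM)$.

The proof is in Appendix C. For a fixed horizon the result takes the following form.

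**Corollary 1.** Suppose the problem is $(\zeta,0)$-related, $T\ge2$, and $\delta_*T\ge C\log^2T$ for a large absolute constant $C$. For a suitable $\varepsilon$, Safe-AC limited to $T$ rounds satisfies
$$
\mathbb E\big[\max\{f(\hat x)-f(x^*),\,g(\hat x),\,0\}\big]=O\left(\frac{RM}{\sqrt T}+\frac{R\zeta\log^{5/2}T}{\delta_*T}\right).
$$

**Arbitrary workers.** Since $L^2=O(RM/\varepsilon)$, the expected number of rounds is always $O(R^2M^2/(\delta_*\varepsilon^2))$. This is at most the $O(R^2M^2/(\delta\delta_{\rm s}\varepsilon^2))$ given by (2). As $\varepsilon\to0$, the round complexity becomes that of the uncompressed subgradient method.

**Similar workers.** The Lipschitz constant need enter the message count only through the logarithm $L$. When $R\zeta\le\varepsilon$, only $\widetilde O(1/\delta_*)$ vector rounds are used. When $\varepsilon\le R\zeta/36$, Theorem 1 shows that (4) is optimal up to the factor $L^{5/2}$. Theorem 1 places no safety requirement on the algorithm, so safety and adaptivity together cost at most this factor.

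**The lower bound of [1].** Section 4.1 of [1] states an $\Omega(RM/\sqrt{\delta T})$ bound for all zero-respecting methods when $\delta\le0.3$ and $T\ge\delta^{-2}$. Safe-AC is zero-respecting, and for $\delta_{\rm s}=1$ and $T=\lceil\delta^{-4}\rceil$ its error is $O(RM/\sqrt T)$. The stated bound therefore fails as $\delta\to0$. In its proof, the hard function contains $\max_jx_j$ with coefficient $M\sqrt T/(1+\sqrt{\delta T})$, so its Lipschitz constant is of order $M/\sqrt\delta$. Example 1 shows that the bound does hold for Safe-EF itself.

**Communication complexity with Top-$K$.** With Top-$K$ in both directions we may take $\delta_*=K/d$. Each worker then exchanges
$$
\widetilde O\big(d\,(1+R\zeta/\varepsilon)\big)+O(R^2M^2/\varepsilon^2)
$$
floats. The bound in [1] is $O(dR^2M^2/\varepsilon^2)$ for the uplink alone, with an uncompressed downlink.

**Strictly feasible start.** The proof uses only that $x^*$ is a feasible point of $\mathbb B$. Suppose $g(x^0)\le-\sigma$ and $\varepsilon\le\sigma$. Run the method with constraints $g_i+\varepsilon$, and compare with $(1-\varepsilon/\sigma)x^*+(\varepsilon/\sigma)x^0$. The run is then $0$-safe, the output is exactly feasible, and its suboptimality is at most $\varepsilon(1+RM/\sigma)$.

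**Key steps of the proof.** Without a multiplier bound, objective steps may be rare, so agreement on average over all steps says little about the output. We therefore put the penalty $\pi$ inside the switching test and cap the growth of $b$ in each phase. This controls both penalized values however few objective steps occur (Lemma 3).

The product $\rho H=k$ does not depend on the level. One telescoping sum thus covers all levels, and adaptivity costs only a constant factor in oracle calls (Lemma 2). Finally, a subgradient taken next to the guard is a valid cut for $\mathbf y$, and the guard's moves can be charged to those of $\mathbf y$.

## 5 Extension to Sampled Data

The slack $\Delta$ lets us treat random data without requiring the workers' subgradients to be uniformly close.

**Assumption 3.** For $\phi\in\{f,g\}$, we have $\phi_i(x)=\frac1N\sum_{j=1}^N\ell_\phi(\langle w_{ij},x\rangle,\xi_{ij})$. The $nN$ pairs $(w_{ij},\xi_{ij})$ are i.i.d. with $\|w_{ij}\|\le M$, and each $\ell_\phi(\cdot,\xi)$ is convex and $1$-Lipschitz.

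Examples include absolute-deviation regression and Neyman–Pearson classification with hinge losses.

**Theorem 3.**

1. Under Assumption 3, with probability at least $1-\beta$ the problem is $(\zeta,\Delta)$-related with
$$
\zeta=\frac{2M}{\sqrt N},\qquad \Delta=\frac{RM\big(6+3\sqrt{\ln(2/\beta)}\big)}{\sqrt{nN}} .
$$
2. Let $n\ge24\ln(8N)$, and suppose $J:=\lceil\log_2(8nN)\rceil\,\lceil4\delta_*S+1\rceil\le N$. There are compressors and a distribution satisfying Assumption 3, with $g\equiv0$, on which every zero-respecting algorithm using at most $S$ vector rounds in expectation has
$$\mathbb E[f(\hat x)-f(x^*)]\ge\frac{RM}{10J\sqrt N},$$
however many oracle calls it makes.

On the event in part 1, Theorem 2 gives, for every $\varepsilon\ge220L\Delta$,
$$
S=\widetilde O\left(\frac1{\delta_*}\Big(1+\frac{RM}{\varepsilon\sqrt N}\Big)\right).
$$
At the statistical scale $\varepsilon=\widetilde\Theta(RM/\sqrt{nN})$, this is $\widetilde O(\sqrt n/\delta_*)$ messages. Bound (2) requires about $nN/(\delta\delta_{\rm s})$, and the worst case $\zeta=M$ of (4) gives about $\sqrt{nN}/\delta_*$. Part 2 shows that $\sqrt n/\delta_*$ is the right order up to logarithms when $\operatorname{polylog}N\le n\le N^2$. The proof is in Appendix E.

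## 6 Limitations and Future Work

Our bounds on vector rounds differ by a factor $L^{5/2}$, and the lower bounds cover only zero-respecting methods. Safety concerns the fleet average $G(\mathbf q)$, in line with the constraint in (1), and does not bound each worker's own cost. The method uses exact function values and exchanges scalars in every round, so noisy constraint evaluations need a separate treatment. We have not optimized constants or run experiments.

## A Additional Related Work

Without compression or functional constraints, local steps give $O(1/\varepsilon)$ exchanges and $O(1/\varepsilon^2)$ subgradient calls [6, 7, 8]. We take the use of local iterates coupled by a consensus term from this line of work. The bounds of [6] involve the norm of a dual solution, which is itself a measure of heterogeneity. Mean is the repeated compression of [9], also used in [3], with a stopping rule. These tools already suggest the worst-case order $RM/(\delta_*\varepsilon)$. Our contribution is the adaptive dependence on (3), for constraints with no multiplier bound, together with safety in every round.

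Stochastic switching with bidirectional error feedback is studied in [10]. For smooth problems, similarity is exploited in [11]. Randomly allocated data are treated in [12], whose lower bound also rests on no worker holding a long run of a chain.

Cutting at an intermediate point of a segment goes back to [13]. Radial methods [14] and log barriers [15] maintain feasibility, but start from a strictly feasible point.

## B Proofs of the Examples

The *erasure compressor* returns its input with probability $\delta$ and zero otherwise. It is $\delta$-contractive. We let all workers share one coin per round, and we call a successful transmission a *delivery*.

We also use the function
$$
\psi_d(x)=M\max\{x_1,\dots,x_d,-R/\sqrt d\},
$$
whose oracle returns the gradient of the first maximal entry. Its minimum $-RM/\sqrt d$ is attained at a point of norm $R$. At a point supported on the first $j<d$ coordinates, its value is non-negative and the returned subgradient is supported on the first $j+1$.

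**Proof of Example 1.** Take $f_i=\psi_d$ with $d=\lceil2\delta T\rceil+1$, erasures on the uplink, and $\mathcal C_0=\mathrm{Id}$. By induction, after $s$ deliveries the iterates of Safe-EF are supported on the first $s$ coordinates, and its error vectors on the first $s+1$. By Markov's inequality, $s<d$ at the end with probability at least $1/2$. On that event the error is at least $RM/\sqrt d$. ∎

**Proof of Example 2.** Let $\mathcal C(v)=(1+\sqrt{T/2})v$ with probability $1/T$, and $\mathcal C(v)=v$ otherwise. Then $\delta=1/2$. With $\mathcal C_0=\mathrm{Id}$, the stepsize and threshold of [1] are $\gamma=1/\sqrt{2T}$ and $c=32\sqrt{2/T}$. Until the first inflated message, the stored error is zero, the subgradients used have magnitude one, and $|x^t|\le c+\gamma$. That message moves the iterate by $\gamma+1/2$. It occurs within $T$ rounds with probability at least $1-1/e$. ∎

## C Convergence Upper Bound for Safe-AC

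We use the normalization of Section 4.2. Fix any $x^*\in\mathbb B$ with $g(x^*)\le0$.

**Lemma 1.** For $\mathbf v\in\mathbb B^n$, Mean$(\mathbf v)$ returns a point of $\mathbb B$ within $\eta$ of $\bar v$. Conditionally on the past, each of its two loops lasts more than $j$ iterations with probability at most $16k^6e^{-\delta_*j}$.

*Proof.* Each loop leaves an error of at most $\eta/2$, and projection does not increase the distance to $\bar v\in\mathbb B$. Each loop starts with a residual of norm at most $2$. While the loop runs, every iteration contracts the squared residual by a factor $1-\delta_*$ in conditional expectation. Apply Markov's inequality at the level $\eta^2/4$. ∎

All points in the algorithm lie in $\mathbb B$ or $\mathbb B^n$, and $G(\mathbf p)\le c$ at all times. At the start of every phase,
$$
\kappa\le k\le b,\qquad \lambda\|\mathbf z-x\|\le2,\qquad \|\bar z-x\|\le\eta. \tag{5}
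$$
Since $\rho\le1$, it follows that $\|\mathbf h^t\|\le1+2+2=5$.

The *history* of a state consists of the accepted phases that led to it. For the state reached in line 8, it also includes the current phase. A history has at most $k^2$ steps, and hence at most $k^2$ phases. Let $\mathcal B$ be its set of objective steps, so that $b=k+|\mathcal B|$. Write $\pi_t$ for $\pi(\mathbf y^t)$, with the function $\pi$ of the phase containing $t$.

**Lemma 2.** At termination,
$$
\sum_{t\in\mathcal B}\big(F(\mathbf y^t)+\pi_t-f(x^*)-c\big)\le-2k .
$$

*Proof.* Rejections restore $\mathbf y$ and $a$, so the accepted steps form a single projected subgradient sequence started at $0$. Expanding $\|\mathbf y^t-\gamma\mathbf h^t-x^*\|^2$ and summing gives
$$
\sum_{t<k^2}\langle\mathbf h^t,\mathbf y^t-x^*\rangle\le\frac1{2\gamma}+\frac{25\gamma k^2}2=5k. \tag{6}
$$

*Cut steps.* Here $G(\mathbf q)>c\ge G(\mathbf p)$, so $\langle G'(\mathbf q),\mathbf q-\mathbf p\rangle>0$. The vector $\mathbf y^t-\mathbf q$ is a non-negative multiple of $\mathbf q-\mathbf p$. Hence
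$$
\langle\mathbf h^t,\mathbf y^t-x^*\rangle\ge\langle G'(\mathbf q),\mathbf q-x^*\rangle\ge G(\mathbf q)-g(x^*)>c .
$$

*Other steps.* Since $\pi$ is quadratic,
$$\langle\nabla\pi(\mathbf y^t),\mathbf y^t-x^*\rangle=\pi_t-\pi(x^*)+\tfrac\rho2\|\mathbf y^t-x^*\|^2 .$$
By (5) and $\lambda\le k$,
$$\pi(x^*)=\lambda\langle\bar z-x,x^*-a\rangle+\tfrac\rho2\|a-x^*\|^2\le2k\eta+\tfrac\rho2\|a-x^*\|^2 .$$
Put $D_t=\frac\rho2(\|\mathbf y^t-x^*\|^2-\|a-x^*\|^2)$. Convexity and the test in line 4 give
$$
\langle\mathbf h^t,\mathbf y^t-x^*\rangle\ge D_t-2k\eta+\begin{cases}c&\text{for a constraint step},\\ F(\mathbf y^t)+\pi_t-f(x^*)&\text{for an objective step}.\end{cases}
$$

*The anchor.* Since $|I|\le H$, the tuple averaged in line 7 to form the new anchor $a^+$ is a convex combination of $a$ and the $\mathbf y^t$ with $t\in I$. Jensen's inequality and Lemma 1 give
$$
\|a^+-x^*\|^2\le\|a-x^*\|^2+\frac1H\sum_{t\in I}\big(\|\mathbf y^t-x^*\|^2-\|a-x^*\|^2\big)+4\eta .
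$$
Multiply by $\rho H/2=k/2$, which is the same at every level, and sum over the accepted phases. The anchor starts at $0$, so the $D_t$ add up to at least $-k/2-2k^3\eta=-k/2-2$. The terms $2k\eta$ add up to at most $2$.

Substituting into (6),
$$
\sum_{t\in\mathcal B}\big(F(\mathbf y^t)+\pi_t-f(x^*)\big)+c\,(k^2-|\mathcal B|)\le5k+\frac k2+4\le6k .
$$
The claim follows because $ck^2=8k$. ∎

**Lemma 3.** At the start of every phase, and after every execution of line 8, both penalized values satisfy
$$
V_\phi\le\frac1b\Big(k\,\phi(x^{\rm in})+\sum_{t\in\mathcal B}\big(\Phi(\mathbf y^t)+\pi_t\big)\Big)+\frac1k+\frac1{k^3}.
$$

*Proof.* Consider one phase. Let $m=|B|\le b/\kappa$, and mark the values after line 7 by $+$. Convexity gives
$$b^+\Phi(\mathbf z^+)\le b\,\Phi(\mathbf z)+\sum_{t\in B}\Phi(\mathbf y^t).$$
Let $x'=(bx+ma)/b^+$. The mean of a tuple is its nearest constant tuple, so
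$$\|\mathbf z^+-x^+\|^2=\|\mathbf z^+-\bar z^+\|^2+\|\bar z^+-x^+\|^2\le\|\mathbf z^+-x'\|^2+\eta^2 .$$
Using $b^+\ge b$ and $\lambda m/b\le\rho$,
$$
\begin{aligned}
\frac{\lambda b^+}2\|\mathbf z^+-x'\|^2&=\frac\lambda{2b^+}\Big\|b(\mathbf z-x)+\sum_{t\in B}(\mathbf y^t-a)\Big\|^2\\
&\le\frac{\lambda b}2\|\mathbf z-x\|^2+\sum_{t\in B}\Big(\lambda\langle\mathbf z-x,\mathbf y^t-a\rangle+\frac{\lambda m}{2b}\|\mathbf y^t-a\|^2\Big)\\
&\le\frac{\lambda b}2\|\mathbf z-x\|^2+\sum_{t\in B}\pi_t .
\end{aligned}
$$
Since $\lambda\eta^2\le k^{-5}$, we obtain
$$
b^+V_\phi^+\le bV_\phi+\sum_{t\in B}\big(\Phi(\mathbf y^t)+\pi_t\big)+b^+k^{-5}. \tag{7}
$$

Line 8 does not increase $V_\phi$. Indeed, if $\|\mathbf z-x\|>2/\lambda$, then $\phi(x)\le\Phi(\mathbf z)+\|\mathbf z-x\|\le V_\phi$.

A rejection replaces the restored value $V_\phi$ by $\phi(x)$. The restored state either passed Test with the same $\lambda$ or has $\mathbf z=x$, so the increase is at most $\tau$. There are at most $L$ rejections.

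Initially $bV_\phi=k\phi(x^{\rm in})$. Sum (7) and the rejection increments along the history, and bound each earlier weight by the current $b$. The error terms total at most $b(k^2k^{-5}+L\tau)=b(k^{-3}+1/k)$. ∎

**Proof of Theorem 2.** We first analyze one run of Algorithm 1.

*Accuracy.* Objective steps satisfy $G(\mathbf y^t)+\pi_t\le c$, and $g(x^{\rm in})\le c$. In every state covered by Lemma 3, therefore,
$$
V_g\le9/k+k^{-3}. \tag{8}
$$
At termination, Lemmas 2 and 3 and the bound $f(x^{\rm in})\le f(x^*)+2$ give $V_f\le f(x^*)+9/k+k^{-3}$.

Every accepted state satisfies $\phi(x)\le V_\phi+1/(2k)$. For $\kappa<k$ this follows from Test. For $\kappa=k$ we have $\lambda=k$, and it follows from $\phi(x)\le\Phi(\mathbf z)+\|\mathbf z-x\|$ and Young's inequality. Hence every accepted model has $g(x)\le10/k$, and the last one has $f(x)-f(x^*)\le10/k$.

*Safety.* A query in line 2 is within $1/k$ of $\mathbf p$, so $G(\mathbf q)\le9/k$. The first query of Test has $G(\mathbf z)\le V_g$. Each later query of Test is within $1/k$ of a point where $G\le V_g+\tau$. Bound (8) holds before the phase is accepted or rejected, so all these queries have $G\le11/k$.

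*The level.* Suppose (3) holds with $\Delta\le\tau/4$. After line 8 we have $\|\bar z-x\|\le\eta$ and $\|\mathbf z-\bar z\|\le\|\mathbf z-x\|$. Thus
$$
\phi(x)\le\Phi(\mathbf z)+\zeta\|\mathbf z-x\|+\Delta+\eta\le V_\phi+\frac{\zeta^2k}{2\kappa^2}+\frac\tau2 .
$$
If $\kappa\ge\zeta k\sqrt L$, the right side is at most $V_\phi+\tau$. By convexity, $G\le V_g+\tau$ then holds on the whole segment from $\mathbf z$ to $x$, so Test passes. The level therefore never exceeds
$$
\bar\kappa=\min\{k,\,1+2\zeta k\sqrt L\}.
$$

*Phases.* Fix a level $\kappa$. At most $\kappa$ accepted phases at this level have $H$ steps. A phase with $|B|=\lfloor b/\kappa\rfloor\ge b/(2\kappa)$ multiplies $b$ by at least $1+1/(2\kappa)$. Since $k\le b\le k+k^2$, there are $O(\kappa L)$ accepted phases of this kind. At most one further phase is final, and at most one is rejected.

So level $\kappa$ has $O(\kappa L)$ phases, and the run has $O(\bar\kappa L)$. By Lemma 1, each phase uses $O(L/\delta_*)$ vector rounds in conditional expectation. By a union bound over the $O(kL)$ loops, the same order holds for all phases at once with probability at least $1-1/k$. This gives $S=O(\bar\kappa L^2/\delta_*)$, which is (4).

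*Oracle calls.* There are three contributions.

- The accepted phases contain $k^2$ steps. The distance $\|\mathbf y-\mathbf p\|$ starts at most $1$, grows by at most $5\gamma=1/k$ per step, and falls by exactly $1/k$ per approach. So they contain at most $k^2+k$ approaches.
- By the same argument, a rejected phase has at most $H$ steps and $H+2k$ approaches. Since $H$ halves at each level, the total is $O(k^2)$.
- Test walks a distance of at most $2\min\{1,k/\kappa^2\}$. All tests at level $\kappa$ therefore use $O(kL\min\{\kappa,k/\kappa\})$ queries. The sum over levels is $O(k^{3/2}L)=O(k^2)$.

Each query and each iteration of Mean takes $O(1)$ rounds, including its scalar averages. This proves part 3.

*Infeasible start.* Apply the accuracy bound to the preliminary run, with objective $g$, parameter $2k$ and comparator $x^*$. It returns $x^{\rm in}\in\mathbb B$ with $g(x^{\rm in})\le g(x^*)+5/k\le c$, as required. Its level bound needs $\Delta\le1/(8k(L+1))$. Since $k<22/\varepsilon$ and $L\ge4$, the hypothesis $\Delta\le\varepsilon/(220L)$ suffices for both runs. Finally, $11/k\le\varepsilon$, and the two failure probabilities add up to less than $\varepsilon$. ∎

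**Proof of Corollary 1.** For a large constant $C'$, take
$$\varepsilon=C'\Big(\frac{RM}{\sqrt T}+\frac{R\zeta\log^{5/2}T}{\delta_*T}\Big).$$
Both errors at $x^0$ are at most $RM$, so if $\varepsilon>RM$ we return $x^0$. Otherwise $L=O(\log T)$, and by Theorem 2 the method halts within $T$ rounds with probability at least $1-\varepsilon/(RM)$. Return $x^0$ if it does not. The expected error is at most $2\varepsilon$. ∎

## D Lower Bound under Communication Compression

We use erasure compressors in both directions. Let $s$ count the deliveries in a direction whose level is $\delta_*$. The decision to send precedes the coin, so $\mathbb Es\le\delta_*S$.

A *chain* has coordinates $x_1,\dots,x_J$, a constant $x_0>0$, and *links* $(x_{j-1}-x_j)_+$ for $1\le j\le J$. The oracle assigns a link the subgradient zero whenever its value is zero. All links vanish when every coordinate equals $x_0$. If $x_J=0$, the links add up to at least $x_0$.

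**Lemma 4.** Suppose the coordinates of a chain enter the local functions only through its links, and no worker holds $\ell$ consecutive links. After $s$ deliveries, a zero-respecting algorithm has used no coordinate of the chain with index above $(s+1)(\ell-1)$.

*Proof.* An oracle call can raise a worker's largest known index only from $j$ to $j+1$, and only if the worker holds link $j+1$. Let $r$ be the largest index delivered so far in the chosen direction. Everything a worker has received has index at most $r$. So no worker, and hence not the server, knows an index above $r+\ell-1$. Each delivery therefore raises $r$ by at most $\ell-1$, and initially $r=0$. ∎

**Proof of Theorem 1.** For the first term, take $f_i=\psi_{T+1}$ from Appendix B. Identical functions are $(0,0)$-related. Each round of oracle calls reveals at most one new coordinate, so $\hat x_{T+1}=0$ and the error is at least $RM/\sqrt{T+1}$.

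For the second term, take one chain with $J=\lceil2\delta_*S\rceil+2$ and $x_0=R/\sqrt J$. Split the workers into two groups of size at least $n/3$. One group holds $\zeta/\sqrt J$ times the sum of the odd links, and the other holds the same multiple of the even links.

Links of equal parity use disjoint coordinates, so these functions are $\zeta$-Lipschitz and the problem is $(\zeta,0)$-related. Its minimum is zero and is attained at a point of norm $R$. With probability at least $1/2$ we have $s\le2\delta_*S$, and Lemma 4 with $\ell=2$ then gives $\hat x_J=0$. Thus
$$
\mathbb Ef(\hat x)\ge\frac12\cdot\frac13\cdot\frac\zeta{\sqrt J}\cdot\frac R{\sqrt J}\ge\frac{R\zeta}{12\delta_*S+18}.
$$

Choose the instance with the larger bound. Setting $g_i=f_i-f(x^*)$ preserves (3), reveals no further coordinates, and gives $g(\hat x)=f(\hat x)-f(x^*)$. ∎

## E Proofs for Sampled Data

We use the contraction inequality with an offset [16]. For independent uniform signs $\sigma_j$, $1$-Lipschitz functions $\varphi_j$, and arbitrary real functions $u_j$ and $v$,
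$$
\mathbb E\sup_y\Big[\sum_j\sigma_j\varphi_j(u_j(y))+v(y)\Big]\le\mathbb E\sup_y\Big[\sum_j\sigma_ju_j(y)+v(y)\Big]. \tag{9}
$$

**Proof of Theorem 3, part 1.** Translate so that $x^0=0$, and subtract from each sampled loss its value at $0$. This does not affect (3), and it bounds each loss by $RM$ on $\mathbb B$. Let $\phi_\infty=\mathbb E\phi_i$ and $\theta=M/\sqrt N$. By convexity of $\phi_\infty$, for all $\mathbf y\in\mathbb B^n$,
$$\phi(\bar y)-\Phi(\mathbf y)-2\theta\|\mathbf y-\bar y\|\le Z_1+Z_2,$$
where
$$
Z_1=\sup_{x\in\mathbb B}\big[\phi(x)-\phi_\infty(x)\big],\qquad Z_2=\sup_{\mathbf y\in\mathbb B^n}\Big[\frac1n\sum_i\phi_\infty(y_i)-\Phi(\mathbf y)-2\theta\|\mathbf y-\bar y\|\Big].
$$

Put $s_i=\frac1N\sum_j\sigma_{ij}w_{ij}$, so that $\mathbb E\|\bar s\|\le\theta/\sqrt n$. Symmetrization and (9) give $\mathbb EZ_1\le2R\theta/\sqrt n$. For $Z_2$, symmetrize in the same way and give half of the offset to each copy of the sample. Since $\|\bar y\|$ and $\|\mathbf y-\bar y\|$ are at most $R$,
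$$
\mathbb EZ_2\le2\,\mathbb E\sup_{\mathbf y\in\mathbb B^n}\big[\langle\mathbf s,\mathbf y\rangle-\theta\|\mathbf y-\bar y\|\big]\le2R\,\mathbb E\|\bar s\|+2R\,\mathbb E(\|\mathbf s\|-\theta)_+ .
$$
The $s_i$ are independent, with $\mathbb E\|s_i\|^2\le\theta^2$ and $\mathbb E\|s_i\|^4\le3\theta^4$. Hence $\|\mathbf s\|^2$ has mean at most $\theta^2$ and variance at most $3\theta^4/n$, and
$$
\mathbb E(\|\mathbf s\|-\theta)_+\le\frac{\mathbb E(\|\mathbf s\|^2-\theta^2)_+}{2\theta}\le\frac\theta{\sqrt n}.
$$
Altogether, $\mathbb E[Z_1+Z_2]\le6RM/\sqrt{nN}$.

Changing one sample changes $Z_1+Z_2$ by at most $4RM/(nN)$. By McDiarmid's inequality, $Z_1+Z_2$ exceeds its mean by more than $3RM\sqrt{\ln(2/\beta)/(nN)}$ with probability at most $\beta/2$. A union bound over $\phi\in\{f,g\}$ completes the proof. ∎

**Proof of Theorem 3, part 2.** Take $\lceil2N/J\rceil$ disjoint chains of length $J$. Their total dimension $d$ lies in $[2N,3N]$. Set $x_0=R/\sqrt d$ in each chain. A sample is a uniformly random link, and its loss is $M/\sqrt2$ times that link. Assumption 3 holds, and the minimum zero is attained at a point of norm $R$.

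Fix one chain and let $\ell=\lceil\log_2(8nN)\rceil$. We exclude three events.

- A given worker holds $\ell$ specified links with probability at most $(N/d)^\ell\le2^{-\ell}$. So some worker holds $\ell$ consecutive links of the chain with probability at most $nJ2^{-\ell}\le1/8$.
- Each link is sampled $nN/d\ge n/3$ times on average. By Chernoff's bound, some link of the chain has empirical frequency below $1/(2d)$ with probability at most $Je^{-n/24}\le1/8$.
- By Markov's inequality, $s>4\delta_*S$ with probability at most $1/4$.

With probability at least $1/2$, none of these events occurs. Lemma 4 then shows that the last coordinate of the chain is zero in $\hat x$, so the chain contributes at least $\frac1{2d}\cdot\frac M{\sqrt2}\cdot\frac R{\sqrt d}$ to $f(\hat x)$. All losses are non-negative. Summing over the $d/J$ chains gives
$$
\mathbb Ef(\hat x)\ge\frac{RM}{4\sqrt2\,J\sqrt d}\ge\frac{RM}{10J\sqrt N}.\qquad∎
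$$
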